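# Robustly irreversible symplectic dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reversible symplectic neural networks are built around a time-reversal symmetry that is known in advance. One may try to widen their scope by training the symmetry as well. We prove a lower bound for this approach in $n\ge2$ degrees of freedom. The targets are bounded symplectic perturbations, in a sense made precise below, of a linear map of $\mathbb R^{2n}$ without eigenvalue $1$. Each target in a uniformly open and dense set has a constant $\delta>0$ such that every symplectic diffeomorphism with an anti-symplectic reversing symmetry has uniform error at least $\delta$. The error already occurs on a ball whose radius is controlled by how far the symmetry moves a fixed ball. The obstruction is torsion in the homology of the discrete action functional. An example shows that the bound fails if the ball is chosen independently of the symmetry, if the error is averaged, or if symplecticity is dropped.

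**Keywords:** Physics-informed machine learning, time-reversal symmetry, symplectic neural networks, approximation lower bounds, persistent homology

## 1. Introduction

Hard-wiring a structure into a neural network guarantees that the trained model has it exactly. It also restricts what the network can learn. When the structure is itself trainable, it is no longer clear that any restriction remains. In this paper we study this question for time-reversal symmetry.

We identify $\mathbb R^{2n}$ with $\mathbb C^n$ by $z=q+ip$. All diffeomorphisms are $C^\infty$. A diffeomorphism is *symplectic* if it preserves $\sum dq_i\wedge dp_i$, and *anti-symplectic* if it changes the sign of this form. A diffeomorphism $F$ is *$\rho$-reversible*, and $\rho$ is a *reversor* of $F$, if
$$\rho\circ F=F^{-1}\circ\rho .$$
The basic reversor is the anti-symplectic involution $R(q,p)=(q,-p)$.

Valperga et al. (2022) introduced the exactly reversible and exactly symplectic networks $R\circ g^{-1}\circ R\circ g$, where $g$ is a composition of polynomial Hénon maps. Their reversor must be supplied by the user. The natural improvement is to train it too, using a second symplectic network $h$:
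$$F=\rho\circ g^{-1}\circ\rho\circ g,\qquad \rho=h^{-1}\circ R\circ h. \tag{1}$$

There are reasons to expect (1) to approximate every symplectic map. Every symplectic matrix has an anti-symplectic reversor (Wonenburger, 1966). A nonlinear map without a reversor could still be a limit of reversible maps whose reversors grow more and more complicated. Moreover, on a given ball, every symplectic diffeomorphism coincides with a reversible one whose reversor sends that ball far away. In this last case, however, the symmetry says nothing about the observed motion. The meaningful question is whether the model can be accurate on a region that contains both the data and their mirror image.

We show that for $n\ge2$ the answer is generically negative among asymptotically linear targets whose linear part has no eigenvalue $1$ (Theorem 4.2). The lower bound on the uniform error is independent of depth, degree and weights. It holds for every symplectic model with an anti-symplectic reversor, including reversors that are not involutions.

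The obstruction is as follows. Orbits of period $k$ are the critical points of an action functional, and the time shift acts on the homology of its sublevel sets. Time reversal inverts the eigenvalues of this action. In characteristic zero this cannot be detected, because a root of unity is Galois conjugate to its inverse. Modulo a suitable prime it can.

## 2. Setup

The objective is to approximate a symplectic diffeomorphism $T$ of $\mathbb R^{2n}$ by a reversible one. We write $B_s$ for the closed ball of radius $s$ about the origin, and $\mathrm{Ham}_c$ for the group of time-one maps of compactly supported Hamiltonians.

Call a symplectic diffeomorphism $\sigma$ *elementary* if $\|D\sigma^{\pm1}-I\|\le1/10$ everywhere and $\sigma$ is at bounded distance from a linear map. Finite compositions of elementary maps form a group $\mathcal G$. Each $G\in\mathcal G$ is bi-Lipschitz and at bounded distance from a unique symplectic matrix $G_\infty$. The group contains the affine symplectic maps and $\mathrm{Ham}_c$. It also contains the time-one map of any time-dependent Hamiltonian that is a quadratic form plus a function with bounded first and second derivatives. Our target spaces are
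$$\mathcal G(L)=\{T\in\mathcal G: T_\infty=L\},$$
with the uniform metric.

**Definition 2.1.** *The map $T$ is* robustly irreversible *if there are constants $\delta>0$ and $m,C\ge1$ with the following property. For every $M\ge m$, every anti-symplectic diffeomorphism $\rho$ of $\mathbb R^{2n}$ with $\rho(B_m)\subset B_M$, and every $\rho$-reversible symplectic diffeomorphism $F$ of $\mathbb R^{2n}$,*
$$\sup_{B_{CM}}|F-T|\ge\delta .$$

Every $\rho$ satisfies the condition for some $M$, and $\delta$ does not depend on $M$. Nothing is assumed about $F$ or $\rho$ at infinity, so the polynomial networks (1) are covered.

We use two known facts.

- On any ball, a symplectic diffeomorphism of $\mathbb R^{2n}$ agrees with an element of $\mathrm{Ham}_c$. One joins it to the identity by rescaling and cuts off the generating Hamiltonian. We call this the *extension principle*.
- The *Hofer norm* $\|\psi\|$ of $\psi\in\mathrm{Ham}_c$ is the infimum of $\int_0^1\operatorname{osc}H_s\,ds$ over compactly supported Hamiltonians generating $\psi$, where $\operatorname{osc}=\sup-\inf$. By Hofer (1993), with $C_0$ independent of $\psi$,
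$$\|\psi\|\le C_0\operatorname{diam}(\operatorname{supp}\psi)\,\sup|\psi-\mathrm{id}|. \tag{2}$$

Irreversible conservative maps have been studied before. Roberts and Capel (1992) and Lamb (1996) give area-preserving examples. Bessa et al. (2015) treat $C^1$-generic area-preserving maps, and note that irreversible toral automorphisms yield open sets of irreversible maps. These results do not bound the uniform distance to reversible maps on Euclidean space, and we know of no earlier bound of that kind with an arbitrary anti-symplectic reversor. The closest method is that of Polterovich and Shelukhin (2016), who use the time shift on the barcode of the $k$-th iterate to keep a Hamiltonian map away from $k$-th powers in Hofer's metric. We take that structure from them. What we add is the comparison of inverse eigenvalues in finite characteristic, examples in which they behave differently, and an argument that needs accuracy only on a ball.

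## 3. An obstruction to reversible approximation

Fix an odd prime $k$ and a prime field $\mathbb K$ whose characteristic divides $2^k-1$, for instance $k=3$ and $\mathbb K=\mathbb F_7$. Then $2$ has order $k$ in $\mathbb K^\times$. An operator over $\mathbb K$ whose $k$-th power is the identity is therefore diagonalisable, with eigenvalues $2^j$, $j\in\mathbb Z/k$.

### 3.1 Barcodes with a cyclic symmetry

Let $\tau$ be an orthogonal map of a Euclidean space with $\tau^k=\mathrm{id}$. A smooth $\tau$-invariant function $A$ is *admissible* if $\nabla A$ is Lipschitz and at bounded distance from an invertible linear map. Its critical set is then compact.

For $c_0$ below all critical values, the groups $H_*(\{A<c\},\{A<c_0\};\mathbb K)$ form a persistence module. They are finite-dimensional at regular values, which are dense. Hence the $2^j$-eigenspace of $\tau$ has a barcode (Chazal et al., 2016), and we say that its bars have *type* $j$.

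Let $\mathcal B(A)$ be the multiset of pairs (length, type) of the finite bars, and let $\overline{\mathcal B(A)}$ be the same multiset with all types negated. For $\ell>0$, the number $b_j(A;\ell)$ of finite bars of type $j$ and length greater than $\ell$ is finite. We call $\mathcal B(A)$ and $\mathcal B(A')$ *$\epsilon$-close* if $b_j(A;\ell+\epsilon)\le b_j(A';\ell)$ for all $j$ and $\ell$, and vice versa. The stability theorem (ibid.) gives this whenever $\operatorname{osc}(A-A')\le\epsilon$.

**Lemma 3.1.** *Let $A_s$, $s\in[0,1]$, be a smooth family of admissible functions with $|\nabla A_s(v)|\ge|v|/C-C$ and $|\partial_sA_s(v)|\le C(1+|v|^2)$. Then $\mathcal B(A_0)$ and $\mathcal B(A_1)$ are $\epsilon$-close for*
$$\epsilon=\int_0^1\operatorname{osc}\big(\partial_sA_s|_{\operatorname{Crit}A_s}\big)\,ds .$$

*Proof.* Choose smooth functions $\alpha(s),\beta(s)$ with $\alpha<\partial_sA_s<\beta$ on $\operatorname{Crit}A_s$. By semicontinuity, $\int(\beta-\alpha)$ can be taken arbitrarily close to $\epsilon$. Let $\eta(s,v)\in[0,1]$ be a smooth invariant function that vanishes near the critical sets and equals $1$ wherever $\partial_sA_s\notin(\alpha,\beta)$. The vector field
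$$X_s=\eta\Big(\frac{\alpha+\beta}2-\partial_sA_s\Big)\frac{\nabla A_s}{|\nabla A_s|^2}$$
grows at most linearly, and $\alpha<\partial_sA_s+dA_s(X_s)<\beta$ everywhere. Its time-one map $\Theta$ is equivariant and satisfies $\operatorname{osc}(A_1\circ\Theta-A_0)\le\int(\beta-\alpha)$. Apply the stability theorem. ∎

We record four further properties.

**(B1)** If $|\nabla(A_i-A)(v)|\le\epsilon_i(1+|v|)$ with $\epsilon_i\to0$, then $\mathcal B(A_i)\to\mathcal B(A)$. This is Lemma 3.1 for the segment from $A$ to $A_i$, whose critical points stay in a fixed ball.

**(B2)** Adding a nondegenerate invariant quadratic form in new variables only shifts homological degrees. Types are unchanged because $\tau$ has odd order, and so preserves the orientation of the negative subspace. Deforming $A$ to its quadratic part shows in the same way that $A$ has exactly one infinite bar, of type $0$.

For a Morse function $A$ and $\ell\ge0$, put
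$$P(A;\ell)=1+2\sum_jb_j(A;\ell)\,t^j\in\mathbb Z[t]/(t^k-1),\qquad \Sigma=1+t+\dots+t^{k-1}.$$

**(B3)** If $A$ is Morse, with $\nu$ fixed critical points and $\nu'$ free $\tau$-orbits of critical points, then $P(A;0)=\nu+\nu'\Sigma$. Indeed, $P(A;0)$ counts endpoints of bars. A fixed critical point contributes one endpoint of type $0$, and a free orbit contributes one of each type. In particular, $A$ has $(\#\operatorname{Crit}A-1)/2$ finite bars.

**(B4)** If $A$ and $A'$ are Morse, the function $A(v)+A'(v')$ has polynomial $P(A;\ell)P(A';\ell)$. This is the Künneth formula (Polterovich et al., 2017, Example 2.5 and Proposition 2.9). Two finite bars produce two bars of the smaller length, and an infinite bar reproduces the length of the other bar. Types add because the Künneth sequence is natural and its splitting can be averaged over $\tau$.

### 3.2 The barcode of a symplectic map

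From now on $\mathcal G$ is taken in any even dimension. Call $G\in\mathcal G$ *nonresonant* if $G_\infty^k-I$ is invertible. Call it *nondegenerate* if, in addition, $D(G^k)-I$ is invertible at every fixed point of $G^k$. Write $G_r(z)=rG(z/r)$ for $r>0$, and $G_0=G_\infty$.

An elementary map $\sigma:(q,p)\mapsto(q',p')$ has a global generating function $f(q,p')$:
$$q'=q+\partial_{p'}f,\qquad p=p'+\partial_qf .$$
Its gradient is Lipschitz and at bounded distance from a linear map. The rescaled map $\sigma_r$ is generated by $r^2f(\cdot/r)$.

Take a factorisation $G=\sigma^{(d-1)}\circ\dots\circ\sigma^{(0)}$ into elementary maps with generating functions $f_i$, and extend it periodically. Following Chaperon (1984), define the *action* of a sequence $z_i=(q_i,p_i)$, $i\in\mathbb Z/kd$, by
$$A=\sum_i\big(f_i(q_i,p_{i+1})+\langle p_{i+1},q_i-q_{i+1}\rangle\big). \tag{3}$$
We call $(q_i,p_{i+1})$ the variables of the $i$-th factor. The derivatives of $A$ in these variables vanish exactly when $z_{i+1}=\sigma^{(i)}(z_i)$. Thus critical points of $A$ correspond to fixed points of $G^k$.

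The action is invariant under the shift $(\tau z)_i=z_{i+d}$. The same correspondence for linear maps shows that $A$ is admissible if $G$ is nonresonant, and Morse if $G$ is nondegenerate.

**Lemma 3.2.** *For nonresonant $G$, the multiset $\mathcal B(G):=\mathcal B(A)$ is independent of the factorisation. Moreover:*

1. *$\mathcal B(h^{-1}Gh)=\mathcal B(G)$ for $h\in\mathcal G$, and $\mathcal B(G_r)$ is $\mathcal B(G)$ with lengths multiplied by $r^2$.*
2. *$\mathcal B(G\psi)$ and $\mathcal B(G)$ are $k\|\psi\|$-close for $\psi\in\mathrm{Ham}_c$.*
3. *$\mathcal B(RG^{-1}R)=\overline{\mathcal B(G)}$.*

*Proof.* We first show that a block of consecutive factors composing to the identity can be deleted. Rescale the factors of the block by $s\in(0,1]$, so that they still compose to the identity. Evaluate the block's terms in (3) on the orbit segment from $z_{\rm in}$ to $z_{\rm out}$. As a function of $(z_{\rm in},s)$, their sum has differential
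$$p_{\rm in}\,dq_{\rm in}-p_{\rm out}\,dq_{\rm out}+\sum_i\partial_sf_i\,ds. \tag{4}$$
Since $z_{\rm out}=z_{\rm in}$, this sum depends only on $s$, and hence so does $\sum\partial_sf_i$. Therefore $\partial_sA$ is constant on the critical set, and $\mathcal B$ is independent of $s$ by Lemma 3.1. Letting $s\to0$ and using (B1), we may assume that the factors of the block are linear.

The variables $\xi$ of the block now enter quadratically. They are coupled to the remaining variables only through $p_{\rm in}$ and $q_{\rm out}$. The equation $\partial_\xi A=0$ has exactly one solution, the orbit segment with
$$z_{\rm in}=z_{\rm out}=(q_{\rm out},p_{\rm in}). \tag{5}$$
So the Hessian in $\xi$ is nondegenerate. Completing the square in all $k$ copies of the block gives the action without the block plus a nondegenerate invariant quadratic form. By (B2), the block can be deleted.

Given two factorisations $w,w'$ of $G$, concatenate $w$, its inverse, and $w'$. Deleting one block leaves $w$, and deleting another leaves $w'$. This proves independence.

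(1) A cyclic permutation of the factors only relabels the variables. Rescaling replaces $A$ by $r^2A(\cdot/r)$.

(2) Cut an isotopy generated by $H_s$ into elementary pieces, and switch these on one at a time. By the Hamilton–Jacobi equation, the varying factor satisfies $\partial_sf(q,p')=H_s(q',p')$, up to a function of $s$. It occurs $k$ times, so $\operatorname{osc}\partial_sA\le k\operatorname{osc}H_s$. Apply Lemma 3.1.

(3) By (1), we may replace $R$ by $R'=iR:(q,p)\mapsto(p,q)$. If $f$ generates $\sigma$, then $f\circ R'$ generates $R'\sigma^{-1}R'$. Factorise $R'G^{-1}R'$ using these maps in reverse order. The substitution $z_i'=R'z_{-i}$ turns its action into (3), after summation by parts. It conjugates $\tau$ to $\tau^{-1}$. ∎

We write $b_j(G;\ell)$ and $P(G;\ell)$ accordingly.

### 3.3 Locality

A network is accurate only on a bounded region. We therefore need to know that its behaviour elsewhere cannot destroy bars. The proof is a finite-dimensional relative of the crossing-energy estimates of Floer theory (Ginzburg and Gürel, 2014).

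We use the homology Conley index (Conley, 1978; Franzosa, 1988). It is additive under disjoint unions and invariant under continuation. Both isomorphisms respect the maps induced by attractors and the symmetries of the flow. For a gradient flow of an admissible function, the bounded trajectories between two regular levels have as index the relative homology of the two sublevel sets.

**Lemma 3.3.** *Let $S\in\mathcal G$ be nondegenerate. There is $m_0\ge1$ such that every nonresonant $G\in\mathcal G$ agreeing with $S$ on $B_{m_0}$ satisfies $\mathcal B(S)\subset\mathcal B(G)$. If also $\sup|G-S|\le1$, then $\mathcal B(S)=\mathcal B(G)$.*

*Proof.* By rescaling, the inclusion reduces to finding $r_0>0$, depending only on $S$, such that
$$\mathcal B(S_{r_0})\subset\mathcal B(S_{r_0}\psi)$$
whenever $\psi\in\mathcal G$ is the identity on $B_1$ and $S_{r_0}\psi$ is nonresonant.

Fix a factorisation of $S$, with action $a(y)$. Then $S_r$ has action $a_r(y)=r^2a(y/r)$. As $r\to0$, its gradient tends uniformly to that of a nondegenerate quadratic form $a_0$. Prepend any factorisation of $\psi$, and let $\xi$ denote the variables of its $k$ blocks. The action of $S_r\psi$ has the form
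$$A_r(y,\xi)=a_r(y)+W(y,\xi),$$
with $W$ independent of $r$.

*Step 1: critical points in $\xi$.* For $|y|<1$, let $\xi(y)$ be obtained by filling each block with the orbit segment (5). Since $\psi$ is the identity on $B_1$, the computations (4) and (5) show that $\xi(y)$ is a nondegenerate critical point of $W(y,\cdot)$, and that $W(y,\xi(y))$ is a constant $w$.

We claim that there is $\kappa\in(0,1/3)$, independent of $\psi$, such that for $r\le\kappa$
$$|y|\le3\kappa,\quad\partial_\xi A_r=0,\quad|\partial_yA_r|\le\kappa\quad\Longrightarrow\quad\xi=\xi(y). \tag{6}$$
Indeed, $\partial_\xi A_r=0$ says that each block is an orbit segment, so $z_{\rm out}=\psi(z_{\rm in})$. The vector $p_{\rm in}$ is a component of $y$. By (3), $\partial A_r/\partial p_{\rm in}=-q_{\rm in}+O(|y|+r)$, with a constant depending only on the factorisation of $S$. For small $\kappa$ this forces $z_{\rm in}\in B_1$, and (5) follows.

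*Step 2: separation.* Choose $\gamma\in(0,\kappa]$ and $r_0\le\kappa$ so that $|\nabla a_r(y)|\ge\gamma$ whenever $|y|\ge\kappa$ and $r\le r_0$. Let $(-\Lambda,\Lambda)$ contain the critical values of $a$, and require also $r_0^2\Lambda\le\gamma\kappa/4$. These choices are independent of $\psi$.

On the shell $\kappa\le|y|\le3\kappa$, (6) shows that $\partial_\xi A_r=0$ implies $|\partial_yA_r|\ge\gamma$. The maps $\nabla A_r$ are proper, uniformly for $r\in[0,r_0]$. Hence $|\partial_\xi A_r|$ has a positive lower bound on the part of the shell where $|\partial_yA_r|\le\gamma/2$. For a sufficiently large constant $\lambda$, which may depend on $\psi$, the equivariant gradient flow
$$\dot y=-\partial_yA_r,\qquad\dot\xi=-\lambda\,\partial_\xi A_r$$
therefore satisfies $-\dot A_r\ge\frac\gamma2|\dot y|$ throughout the shell.

The shell contains no critical point. A bounded trajectory meeting $\{|y|=2\kappa\}$ must thus leave the shell in both time directions, and loses at least $\gamma\kappa$ in action. Consequently, each bounded trajectory contained in $\{|A_r-w|\le r^2\Lambda\}$ lies entirely in $\{|y|<2\kappa\}$ or entirely in $\{|y|>2\kappa\}$. Call these trajectories *inner* and *outer*.

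*Step 3: continuation.* Choose regular values $\alpha_0<\dots<\alpha_N$ of $a$ in $(-\Lambda,\Lambda)$, with all critical values between $\alpha_0$ and $\alpha_N$. Put $c_i(r)=w+r^2\alpha_i$. By Sard's theorem we may assume that the levels $c_i(r_0)$ are regular for $A_{r_0}$. By Step 2, the sequence
$$H_*\big(\{A_{r_0}<c_i(r_0)\},\{A_{r_0}<c_0(r_0)\}\big),\qquad i=1,\dots,N, \tag{7}$$
with its inclusion maps, splits equivariantly into inner and outer Conley indices.

By (6), the critical points of $A_r$ with $|y|\le2\kappa$ are the points $(y,\xi(y))$ with $y\in\operatorname{Crit}a_r$. Their values never equal any $c_i(r)$. Together with Step 2, this shows that the inner invariant set, filtered by these levels, continues over $r\in(0,r_0]$.

As $r\to0$, its critical points tend to $(0,\xi(0))$ and its trajectories lose action $O(r^2)$. The whole set therefore shrinks to that point. Near it, the equivariant Morse lemma with parameters gives coordinates, independent of $r$, in which
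$$A_r=w+a_r(y)+Q(\xi'),$$
with $Q$ a nondegenerate invariant quadratic form. Deform the metric linearly to the Euclidean metric of these coordinates. For small $r$, the same action bound keeps the invariant set inside the chart. By (B2), the inner summand of (7) is isomorphic to the sequence $H_*(\{a<\alpha_i\},\{a<\alpha_0\})$, up to a shift of degrees.

The finite bars of a module taken relative to a regular level are the finite bars born above that level. Placing the $\alpha_i$ arbitrarily close to each critical value of $a$, on both sides, we obtain $\mathcal B(S_{r_0})\subset\mathcal B(S_{r_0}\psi)$.

Finally, $S_\infty^k-I$ is invertible, so the $k$-periodic orbits of all maps within distance $1$ of $S$ lie in one fixed ball. Enlarge $m_0$ so that this ball is interior to $B_{m_0}$. If $\sup|G-S|\le1$, then $G$ is nondegenerate and has the same $k$-periodic points as $S$. By (B3), the two multisets have the same size. ∎

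### 3.4 The lower bound

To apply (2), we must cut off the error of a model while keeping it uniformly small. We do this for the doubled map
$$\tilde F=F\times F^{-1}\quad\text{on }\mathbb R^{4n},$$
using a commutator trick of Buhovsky et al. (2021). If $\rho$ reverses $F$, then $\tilde\rho=\rho\times\rho$ reverses $\tilde F$.

**Lemma 3.4.** *For each $T\in\mathcal G$ there is $C_1\ge1$ with the following property. Let $s\ge1$ and $\delta\le1/C_1$, and let $F$ be a symplectic diffeomorphism with $|F-T|\le\delta$ on $B_{C_1s}$. Then there is $\Psi\in\mathrm{Ham}_c(\mathbb R^{4n})$, supported in $B_{C_1s}$, such that $\sup|\Psi-\mathrm{id}|\le C_1\delta$ and $\tilde T\Psi=\tilde F$ on $B_s$.*

*Proof.* Put $\varphi=T^{-1}F$. Let $u$ be a fixed multiple of $s$ with $(\mathrm{id}\times T)^{-1}(B_s)\subset B_{u-1}$. For large $C_1$, the map $\varphi$ moves points of $B_{2u+3}$ by $O(\delta)$, and by at most $1$. By a degree argument, the same holds for $\varphi^{-1}$ on $B_{2u+2}$.

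The swap $(x,y)\mapsto(y,x)$ is unitary. So there is $\iota\in\mathrm{Ham}_c(\mathbb R^{4n})$, supported in $B_2$, that equals the swap on $B_1$. Its rescaling $\iota_u$ has a Lipschitz constant independent of $u$. The commutator
$$\Phi=(\varphi\times\mathrm{id})\,\iota_u\,(\varphi\times\mathrm{id})^{-1}\iota_u^{-1}$$
lies in $\mathrm{Ham}_c$, is supported in $B_{2u+1}$, and moves points by $O(\delta)$. On $B_{u-1}$ it acts as
$$(x,y)\mapsto(y,x)\mapsto(\varphi^{-1}y,x)\mapsto(x,\varphi^{-1}y)\mapsto(\varphi x,\varphi^{-1}y).$$
Put $\Psi=(\mathrm{id}\times T)\Phi(\mathrm{id}\times T)^{-1}$. On $B_s$ we get $\tilde T\Psi=T\varphi\times\varphi^{-1}T^{-1}=\tilde F$. The bounds on $\Psi$ hold because $T$ is bi-Lipschitz. ∎

**Theorem 3.5.** *If $T\in\mathcal G$ is nondegenerate and $b_j(\tilde T;\ell)>b_{-j}(\tilde T;\ell)$ for some $j$ and some $\ell>0$, then $T$ is robustly irreversible.*

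*Proof.* Take $m_0$ from Lemma 3.3 for $S=\tilde T$. Choose $m\ge m_0+1$ so that $B_m$ contains the $1$-neighbourhood of $\tilde T(B_{m_0+1})$. Let $F,\rho,M$ be as in Definition 2.1, and suppose that $|F-T|\le\delta$ on $B_{2C_1M}$. We derive a contradiction for $\delta$ small in terms of $T$ alone.

Apply Lemma 3.4 with $s=m_0+1$ to obtain $\Psi$, and with $s=2M$ to obtain $\Psi'$. By (2), $\epsilon:=k\|\Psi\|=O(\delta)$, with a constant independent of $F$, $\rho$ and $M$.

The map $G=\tilde T\Psi'$ is nonresonant and equals $\tilde F$ on $B_{2M}$. For small $\delta$, the map $G\Psi^{-1}$ equals $\tilde T$ on $B_{m_0}$ and is everywhere within distance $1$ of $\tilde T$. Lemma 3.3 gives
$$\mathcal B(G\Psi^{-1})=\mathcal B(\tilde T). \tag{8}$$

By the extension principle, there is $h\in\mathrm{Ham}_c(\mathbb R^{4n})$ with $Rh=\tilde\rho$ on $B_m$. Put $G'=h^{-1}RG^{-1}Rh$. For $z\in B_{m_0+1}$ we have $\tilde Fz=\tilde T\Psi z\in B_m$, and hence $\tilde\rho\tilde Fz\in B_{2M}$. Reversibility now gives
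$$G(Rh\tilde Fz)=\tilde F\tilde\rho\tilde Fz=\tilde\rho z=Rhz,$$
that is, $G'z=\tilde Fz$. Thus $G'\Psi^{-1}$ also equals $\tilde T$ on $B_{m_0}$, and
$$\mathcal B(\tilde T)\subset\mathcal B(G'\Psi^{-1}). \tag{9}$$
Using (9), Lemma 3.2 and (8) in turn,
$$b_j(\tilde T;\ell+2\epsilon)\le b_j(G';\ell+\epsilon)=b_{-j}(G;\ell+\epsilon)\le b_{-j}(\tilde T;\ell).$$
For small $\epsilon$ the left side equals $b_j(\tilde T;\ell)$, contradicting the hypothesis. ∎

By (B4), it is therefore enough to find $\ell>0$ for which $t$ and $t^{-1}$ have different coefficients in $P(T;\ell)P(T^{-1};\ell)$.

## 4. Robustly irreversible systems

Throughout this section $n\ge2$.

### 4.1 A perturbed resonant oscillator

Let $U=e^{2\pi i/k}$ act on $\mathbb C^n$. Let $\mathcal O$ be a thin open tube around the circle $\{e^{i\theta}(\frac12,\frac i2,0,\dots,0)\}$, invariant under all rotations $e^{i\theta}$. We take it so thin that its closure lies in the open unit ball and no complex line through $0$ meets both $\overline{\mathcal O}$ and $R\overline{\mathcal O}$. Identify $\mathcal O$ with $\mathbb R/\mathbb Z\times D$, where $D$ is a disc of dimension $2n-1\ge3$ and $U$ adds $1/k$ to the first coordinate.

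Place a standard Möbius band in $D$. Both its core and its boundary are unknotted. First move the core to the boundary by an isotopy, and then shrink the boundary onto the core within the band. With the appropriate orientation, this gives loops $\gamma_s$, $s\in[0,1]$, embedded for $s<1$, such that $\gamma_1$ is $\gamma_0$ traversed twice. Put
$$X=\bigcup_{i\in\mathbb Z/k}\ \bigcup_{s\in[0,1]}\Big\{\frac{i-s}k\Big\}\times\gamma_s(S^1).$$
This is a $U$-invariant two-dimensional polyhedron, consisting of $k$ mapping cylinders of the double cover of the circle, glued cyclically.

Let $c_i$ be its circle at level $i/k$. Then $Uc_i=c_{i+1}$, and the two-cells have boundaries $c_i-2c_{i-1}$. The cellular complex is the direct sum of that of a $k$-gon and
$$\mathbb K[\mathbb Z/k]\xrightarrow{\ 1-2U^{-1}\ }\mathbb K[\mathbb Z/k]$$
in degrees $2$ and $1$. The kernel and cokernel of this map are one-dimensional, and $U$ acts on both by $2$. Hence
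$$\tilde H_*(X;\mathbb K)\ \text{ has a basis of types }0,1,1. \tag{10}$$
The same asymmetry is familiar from knotted two-spheres with Alexander polynomial $t-2$ (Fox, 1962).

Choose a smooth $U$-invariant function $u:\mathbb C^n\to[0,1]$, compactly supported in $\mathcal O$. We require that it equal $1$ on a regular neighbourhood of $X$ and decrease to $0$ across a collar. Let $H$ be an invariant Morse function obtained from $|z|^2-10u$ by a perturbation of oscillation at most $1$, compactly supported in $\mathcal O$. Such a perturbation exists because $U$ acts freely on $\mathcal O$. With $\phi_H^\varepsilon$ the Hamiltonian flow, define
$$T_*=U\circ\phi_H^\varepsilon .$$
Outside $\mathcal O$ this is the rotation $L_*=e^{i(2\pi/k-2\varepsilon)}$. It conserves $H$ and preserves every ball $B_s$ with $s\ge1$.

**Theorem 4.1.** *Let $n\ge2$. For all small $\varepsilon>0$, the map $T_*$ is nondegenerate and*
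$$P(T_*;5k\varepsilon)=P(T_*^{-1};5k\varepsilon)=3+4t. \tag{11}$$
*In particular, $T_*$ is robustly irreversible.*

*Proof.* We have $T_*^k=\phi_H^{k\varepsilon}$, and the Hessian of $H$ is bounded. For small $\varepsilon$, the fixed points of this map are therefore the critical points of $H$, and they are nondegenerate. Also $L_*^k-I$ is invertible.

Factorise $T_*$ as $\phi_H^\varepsilon$ followed by a fixed sequence of small rotations. The generating function $f_\varepsilon$ of the first factor satisfies $\nabla f_\varepsilon(y)=\varepsilon\nabla H(y)+O(\varepsilon^2)(1+|y|)$. The action $A_\varepsilon$ is a quadratic form $A_0$ plus $k$ copies of $f_\varepsilon$.

The kernel of $A_0$ consists of the orbit sequences $v(x)$ of the rotations, with initial point $x\in\mathbb C^n$. On this kernel $\tau$ acts as $U$, and the copies of $f_\varepsilon$ are evaluated at the points $U^ix$. For $\eta$ orthogonal to the kernel, we obtain
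$$\varepsilon^{-1}A_\varepsilon\big(v(x)+\sqrt\varepsilon\,\eta\big)\longrightarrow kH(x)+A_0(\eta),$$
with error $O(\sqrt\varepsilon)(1+|x|+|\eta|)$ in the gradient. By (B1) and (B2), the barcode of $T_*$, with lengths divided by $k\varepsilon$, tends to that of $H$ with $\tau=U$. Likewise, the rescaled barcode of $T_*^{-1}=U^{-1}\phi_{-H}^\varepsilon$ tends to that of $-H$ with $\tau=U^{-1}$.

Compare $H$ with the continuous function $H_0=\max(|z|^2-1,0)-10u$, for which $\operatorname{osc}(H-H_0)\le2$.

- The set $\{H_0<c\}$ is empty for $c\le-10$, deformation retracts to $X$ for $-10<c\le0$, and is a ball for $c>0$. By (10), $H_0$ has three finite bars, of length $10$ and types $0,1,1$.
- The set $\{-H_0<c\}$ is the exterior of a ball for $c\le0$, is homotopy equivalent to $\mathbb C^n\setminus X$ for $0<c\le10$, and is $\mathbb C^n$ for $c>10$. Its finite bars have length $10$ and correspond to $\tilde H_*(S^{2n}\setminus X)$. By Alexander duality, this representation is dual to $\tilde H_*(X)$. Since now $\tau=U^{-1}$, the types are again $0,1,1$.

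By stability, each of $H$ and $-H$ has three bars of length at least $8$, of types $0,1,1$. All their other finite bars have length at most $2$. This proves (11).

In $(3+4t)^2=9+24t+16t^2$, the coefficient of $t$ is $24$ and that of $t^{-1}$ is at most $16$. So Theorem 3.5 applies. ∎

### 4.2 Generic targets

A small copy of $T_*$ can be inserted at a fixed point of another map. This gives the main result.

**Theorem 4.2.** *Let $n\ge2$, and let $L$ be a symplectic $2n\times2n$ matrix without eigenvalue $1$. The robustly irreversible maps form an open and dense subset of $\mathcal G(L)$ in the uniform metric.*

*Proof.* Openness follows from Definition 2.1 and the triangle inequality.

For density, choose an odd prime $k$ with $L^k-I$ invertible, and fix the corresponding map $T_*$. Let $T\in\mathcal G(L)$. Brouwer's theorem, applied to the bounded map $(I-L)^{-1}(T-L)$, shows that $T$ has a fixed point. Barcodes are invariant under translations, so we may place it at $0$.

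The map $T^{-1}L_*$ is symplectically isotopic to the identity through maps fixing $0$. Cutting off this isotopy in a small ball gives a uniformly small perturbation of $T$ that equals $L_*$ near $0$. A further small perturbation by $\mathrm{Ham}_c$, supported away from $0$, makes all $k$-periodic points nondegenerate (Robinson, 1970). Call the resulting map $G$. By (B3),
$$P(G;0)=P(G^{-1};0)=\nu+\nu'\Sigma,\qquad\nu\ge1 .$$

For small $r$, put $T'=G\circ(L_*^{-1}T_*)_r$. This map equals $G$ outside $B_r$, and equals $(T_*)_r$ on a ball of radius independent of $r$. It is nondegenerate and tends uniformly to $G$ as $r\to0$. We now identify all its finite bars.

By Lemma 3.3, applied after rescaling by $1/r$, they include the bars of $T_*$ with lengths multiplied by $r^2$. Since $\|(L_*^{-1}T_*)_r\|=O(r^2)$, Lemma 3.2(2) gives a further bar of the same type for each bar of $G$, with length bounded away from zero. There are no others, by (B3) and the count
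$$\#\operatorname{Fix}(T'^k)-1=\big(\#\operatorname{Fix}(G^k)-1\big)+\big(\#\operatorname{Fix}(T_*^k)-1\big).$$

The same reasoning applies to the inverses. For $\ell=5k\varepsilon r^2$, (11) gives
$$P(T';\ell)=P(T'^{-1};\ell)=\nu+2+4t+\nu'\Sigma .$$
The product of these polynomials is $(\nu+2+4t)^2$ plus an integer multiple of $\Sigma$. Its coefficient of $t$ exceeds its coefficient of $t^{-1}$ by at least $8(\nu+2)-16>0$. By Theorem 3.5, $T'$ is robustly irreversible. ∎

### 4.3 Sharpness

Three features of Definition 2.1 cannot be removed: the dependence of the ball on the reversor, the uniform norm, and symplecticity.

**Proposition 4.3.** *Let $1\le m<s$, and let $T_*$ be as in Theorem 4.1.*

1. *Every symplectic diffeomorphism $T$ agrees on $B_s$ with a symplectic diffeomorphism reversed by an affine anti-symplectic involution.*
2. *$T_*$ is a limit in $L^1(B_s)$ of symplectic diffeomorphisms reversed by anti-symplectic involutions that preserve $B_m$.*
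3. *$T_*$ is a uniform limit on $\mathbb R^{2n}$ of diffeomorphisms, not required to be symplectic, reversed by smooth involutions that equal $R$ outside $B_1$.*

*Proof.* (1) Choose $g\in\mathrm{Ham}_c$ equal to $T$ on $B_s$. Let $\rho(q,p)=(q,e-p)$, with $e$ so large that $\rho(T(B_s))$ misses the support of $g$. Then $\rho g^{-1}\rho g=T$ on $B_s$.

(2) Let $\Omega$ be the interior of $B_m$ or of $B_s\setminus B_m$. Both sets are connected and invariant under $T_*$ and $R$. The measure-preserving transformations of $\Omega$ form a topological group under convergence in measure. The transformations whose orbits all have the same finite period are dense in it (Halmos, 1956). So is $\mathrm{Ham}_c(\Omega)$, by the Basic Lemma of Katok (1973).

A transformation of period $N$ is isomorphic to $(i,x)\mapsto(i+1,x)$ on $\mathbb Z/N\times[-1,1]$. This is the product of the involutions $(i,x)\mapsto(1-i,-x)$ and $(i,x)\mapsto(-i,-x)$. Each has a null fixed set, and so is measurably conjugate to $R|_\Omega$. Approximating the conjugacies by elements of $\mathrm{Ham}_c(\Omega)$, on both regions, gives approximants $(h^{-1}Rh)(g^{-1}Rg)$. They are reversed by $h^{-1}Rh$ and preserve $B_s$, so convergence in measure implies convergence in $L^1$.

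(3) Let $H'$ equal $H\circ R$ on $R\mathcal O$ and $H$ elsewhere. It is invariant under $U$ and $R$, so $F_0=U\phi_{H'}^\varepsilon$ is $R$-reversible. Given $r\in(0,1)$, cut off the radial vector field by a rotation-invariant function. Its flow gives a diffeomorphism $h$, supported in $B_1$, that commutes with all $e^{i\theta}$, is the identity on $\mathcal O$, and maps $rR\mathcal O$ onto $R\mathcal O$.

The map $h^{-1}F_0h$ is reversed by $h^{-1}Rh$. It agrees with $T_*$ outside $rR\mathcal O$. Both maps preserve this set, which lies in $B_r$, so they differ by at most $2r$. ∎

The approximants in (1) and (2) have the form (1) of the Introduction with smooth symplectic $g$ and $h$. By Turaev (2003), $g$ and $h$ can be approximated on compact sets by compositions of polynomial Hénon maps.

A small mean error has a cost, however. Let $T$ be robustly irreversible and Lipschitz, and let $F$ be as in Definition 2.1, with Lipschitz constant $\Lambda\ge1$ on $B_{CM}$. The error is at least $\delta/2$ within distance of order $\delta/\Lambda$ of its maximum. Hence $\int_{B_{CM}}|F-T|\ge c\,\Lambda^{-2n}$, with $c>0$ depending only on $T$.

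## 5. Conclusion

We asked whether the networks of Valperga et al. (2022) become universal for symplectic dynamics once the reversor is trained. In two or more degrees of freedom, an open and dense set of targets in $\mathcal G(L)$, for any $L$ without eigenvalue $1$, stays at positive uniform distance from every symplectic model with an anti-symplectic reversor. The obstruction is symplectic in nature. A non-symplectic model can hide the mirror image of the dynamics in a tiny region, whereas a symplectic model must reproduce its action differences.

Two cases are not covered. The complex $X$ does not fit in the plane, so we prove no lower bound for one degree of freedom. Our invariant also does not address reversors that preserve the symplectic form.
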